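\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\XA}{\mathrm{Andreev}_N^{\oplus q}}

\title{Optimal Average-Case Lower Bounds for Sparse-Attention LLMs\\
(Or: How Long Must a Sparse Model Think?)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many recent LLMs replace full attention by dynamic Top-$k$ attention. Ding showed that this loses expressive power even when the receptive field $k^L$ of an $L$-layer model exceeds the input length $n$. On Andreev's function, a model with $B$-bit states has advantage $\tilde O(\sqrt{k^{L-1}B/n})$ over guessing. That bound is only polynomially small, and $O(\log n)$ bits of chain of thought remove the separation.

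We determine the optimal advantage on the XOR of $q$ copies of Andreev's function with tables of size $N$. Two layers of full attention compute this function exactly. For constant $L$, when $k^{L-1}\le N^{1-\Omega(1)}$ and $k^L\gg n$, the optimal sparse advantage is $(\Theta(kB/n))^{q/2}$. At sparsity $k=n^\alpha$ this gives a separation with advantage $2^{-n^\beta}$ for every $\beta<1-\alpha(L-1)$. The shortest chain of thought that closes the gap has $q\log_2(N/kB)\pm O(q\log\log N)$ bits. We also address Ding's question about cross-layer index reuse. If the final run of layers sharing an index has length $r$, the sparsity threshold for Andreev's function is $N^{1/\max\{L-r,\lceil L/2\rceil\}+o(1)}$.

The main technical step confines every Top-$k$ selection to a fixed set of $O(k)$ keys, by combining H\aa stad's multi-switching lemma with Clarkson--Shor sampling. Hypercontractivity then gives the correlation bound.
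\end{abstract}

\section{Introduction}

Since the release of DeepSeek-V3.2~\cite{deepseek}, a common way to reduce the cost of long contexts has been to let an indexer choose $k$ keys for each query. Newer designs also share the chosen keys across consecutive layers~\cite{indexcache,yoio}.

Ding~\cite{ding} formalized Top-$k$ attention with arbitrary pairwise scores and arbitrary state updates. He separated it from full attention in the \emph{supercritical regime} $k^L>n$, where the receptive field covers the whole input. His hard function is Andreev's function, which computes an address by taking parities and looks it up in a table of $N$ bits. He also showed that its sparsity threshold is $k\approx N^{1/(L-1)}$.

Much less is known about what happens below this threshold. Ding's bound on the advantage is inverse polynomial, and it weakens by a factor $\sqrt k$ with each layer. It also concerns a single forward pass, whereas deployed models write a chain of thought before answering. We ask:
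\begin{center}
\emph{How large is the average-case gap between sparse and full attention,\\ and how much chain of thought does it take to close it?}
\end{center}

\paragraph{Beyond a single lookup.}
One copy of Andreev's function cannot give a strong answer. A supercritical model can read a coarse sketch of the table, which gives an inverse polynomial advantage. It can also write down the address and then look it up, which gives perfect accuracy. We therefore study the XOR of $q$ independent copies, on $n=\Theta(qN)$ bits. Full attention handles all copies in the same two layers. A sparse model may mix the copies in arbitrary ways, and the task is to show that this does not help.

\subsection{Our Contributions}

All our lower bounds follow from one inequality, Theorem~\ref{thm:main}. It holds in Ding's unrestricted model, including bidirectional attention on the prompt. The matching constructions are causal. In this summary the depth and the number of indexers are constant, and $B\ge 2\log N$ is polylogarithmic. The first three items assume $k^{L-1}\le N^{1-\Omega(1)}$ and $k^L\gg n$. Logarithms are to base two.

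\begin{itemize}[leftmargin=1.5em,itemsep=4pt]
\item \textbf{The optimal advantage (Corollary~\ref{cor:optimal}(a)).}
The best advantage on $q$ copies is $(\Theta(kB/n))^{q/2}$. For $q=1$ this replaces Ding's $\tilde O(\sqrt{k^{L-1}B/N})$ by $\Theta(\sqrt{kB/N})$.

\item \textbf{An exponentially strong separation (Corollary~\ref{cor:exp}).}
Let $k=n^\alpha$ with $1/L<\alpha<1/(L-1)$. For every $\beta<1-\alpha(L-1)$, a function computed by two layers of full attention holds sparse models to advantage $2^{-n^\beta}$.

\item \textbf{A sharp chain-of-thought law (Corollary~\ref{cor:optimal}(b)).}
Put $\tau^*=q\log(N/kB)$. With a chain of $\tau$ bits, where $2q\le\tau\le\tau^*$, the best advantage is
\[
2^{-(\tau^*-\tau)/2\,\pm\, O(q\log\log N)}.
\]
The length needed for accuracy $2/3$ is $(1+o(1))\tau^*$, which can be polynomial in $n$.

\item \textbf{The cost of index reuse (Corollary~\ref{cor:reuse}).}
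Ding asks how reusing indices reduces effective depth~\cite[Section~6]{ding}. We answer this for Andreev's function under every reuse schedule. If the final run of layers sharing an index has length $r$, the exponent $1/(L-1)$ in the sparsity threshold becomes $1/\max\{L-r,\lceil L/2\rceil\}$.
\end{itemize}

Our theorem needs a polynomial gap below the sparsity threshold. Ding's bound remains informative within a polylogarithmic factor of it.

\subsection{Implications for Long-Context Reasoning}

\paragraph{Parallel retrievals become serial.}
Suppose a task needs $q$ retrievals, each at an address computed from the context. Full attention performs them simultaneously. On our task, an optimal sparse model writes each address into its chain of thought, omitting about $\log(kB)$ bits, since it can read $kB$ table entries in one step. No other use of the chain improves the leading constant.

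\paragraph{The position of the last indexer matters.}
An address helps retrieval only if it is ready when an indexer runs. With eight layers that share indices in groups of four, the threshold for Andreev's function rises from $N^{1/7}$ to $N^{1/4}$. The latter is also attained by a static attention pattern.

\subsection{Related Work}

\paragraph{Limitations of efficient attention.}
The closest work is Ding's~\cite{ding}. We use his model, his choice of Andreev's function, and his strategy of restricting the address bits and then encoding the last layer. Chen, Peng and Wu~\cite{cpw} prove depth lower bounds for causal full attention. Ye et al.~\cite{ye} extend these to linear--full hybrids, and also give a one-layer lower bound for block-sparse attention. The multi-layer bounds in~\cite{cpw,ye} depend on the causal mask.

\paragraph{Chain-of-thought lower bounds.}
Amiri et al.~\cite{amiri} use random restrictions to bound chain length for hard attention. Tomlinson et al.~\cite{bapo} do so in a bounded-bandwidth model of attention. Baliga and Kim~\cite{baliga} study scratchpads for multiplication under hard and Top-$k$ attention. Their correlation argument checks a prescribed scratchpad against the model's outputs, as ours does. In our regime one sparse forward pass already computes the parity of the whole input, so high sensitivity alone gives no lower bound.

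\paragraph{Correlation bounds for circuits.}
Multi-switching lemmas~\cite{hastad,imp} give optimal correlation bounds between $\mathsf{AC}^0$ and parity. Kumar~\cite{kumar} extends them to gates that are arbitrary on inputs of weight below $k$, which are close relatives of Top-$k$ selection. At depth $L$, his parity bound requires $k^L\lesssim n$. Exponentially small correlation for variants of Andreev's function was proved against formulas in~\cite{kr,krt}.

\section{Formal Model and Main Results}

\subsection{Top-\texorpdfstring{$k$}{k} Attention with Chain of Thought and Index Reuse}

\begin{definition}[Sparse Transformer~\cite{ding}]
An \emph{$(L,k,H,B)$-Sparse Transformer} has a nonempty candidate set $\calC_t$ for each position $t$. It computes states $h_t^{(\ell)}\in\{0,1\}^B$ as follows.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item The state $h_t^{(0)}$ is a function of the input bit at position $t$.
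\item In layer $\ell\in[L]$, each of $H$ indexers gives each $j\in\calC_t$ a real score that is a function of $(j,h_t^{(\ell-1)},h_j^{(\ell-1)})$. It selects the best $\min(k,|\calC_t|)$ candidates, breaking ties by a fixed order. The union of the $H$ selections is $S_t^{(\ell)}$.
\item The state $h_t^{(\ell)}$ is a function of $h_t^{(\ell-1)}$ and the pairs $(j,h_j^{(\ell-1)})$ with $j\in S_t^{(\ell)}$.
\item The output bit at position $t$ is a function of $h_t^{(L)}$.
\end{enumerate}
All these functions are arbitrary and may vary with the position, layer and indexer. The model is \emph{causal} if $\calC_t=[t]$ for all $t$.
\end{definition}

\begin{definition}[Chain of thought and index reuse]
A model with a \emph{chain of thought of length $\tau$} has $n+\tau$ positions. The first $n$ hold the prompt and have $\calC_t\subseteq[n]$. Each position $t>n$ has $\calC_t\subseteq[t]$, and its input bit is the output at position $t-1$. The answer $g$ is the output at position $n+\tau$.

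Any layer $\ell\ge2$ may be declared \emph{reusing}, in which case it sets $S_t^{(\ell)}=S_t^{(\ell-1)}$ for all $t$. The other layers are \emph{fresh}. For $r\in[L]$, the model is \emph{$r$-stale} if its last $r-1$ layers are reusing, so that its last $r$ layers share their index sets.
\end{definition}

Every model is $1$-stale. Ding's model is the case where $\tau=0$ and all layers are fresh. Sampling the chain at random gives a mixture of deterministic models, so our lower bounds cover it too.

\subsection{The XOR of Andreev Functions and the Main Separation}

\begin{definition}
Let $N=2^m\ge4$, $s=\lfloor N/m\rfloor$ and $n=q(ms+N)$. The prompt is $(x_1,T_1,\dots,x_q,T_q)$. Each $x_i$ consists of $m$ blocks of $s$ \emph{address bits}, and $y_i\in\{0,1\}^m$ lists the parities of these blocks. Each $T_i$ is a table of $N$ bits indexed by $\{0,1\}^m$. Define
\[
\XA(x,T)=\bigoplus_{i=1}^q T_i[y_i],
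\qquad
\adv(g)=2\Pr\big[g=\XA\big]-1,
\]
where the prompt is uniformly random.
\end{definition}

The case $q=1$ is Andreev's function~\cite{andreev}. Ding places the table before the address bits. Neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:sparse} depends on this order. We begin with the upper bounds, which are proved in Appendix~\ref{app:upper}.

\begin{proposition}[Full attention]\label{prop:full}
A two-layer causal softmax Transformer computes $\XA$ exactly with no chain of thought. It has one head, dimension $O(\log n)$, precision $O(\log n)$, and ReLU MLPs with one hidden layer of width $O(N+q)$.
\end{proposition}

\begin{proposition}[Sparse attention]\label{prop:sparse}
Let $L\ge2$, and let $k$ and $B$ be powers of two with
\begin{equation}\label{eq:regime}
2\log N\le B\le k,\qquad kB\le N,\qquad k^{L-1}\le N,\qquad k^L\ge4qN.
\end{equation}
Put $b^*=\log(2N/kB)$. Causal $(L,k,1,B)$-Sparse Transformers achieve the following.
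\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item With $\tau=0$, advantage at least $\big(kB/(12qN)\big)^{q/2}$.
\item With $\tau=q(b+1)-1$ for an integer $1\le b\le b^*$, advantage at least $(2^{b-b^*}/3)^{q/2}$. For $b=b^*$ the answer is always correct.
\end{enumerate}
\end{proposition}

\begin{theorem}[Main lower bound]\label{thm:main}
For all $L\ge1$, $c\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $g$ be computed by an $r$-stale $(L,k,H,B)$-Sparse Transformer with a chain of thought of length $\tau$. If $q,\tau,H\le N^c$ and $(Hk)^{L-r}\le N^{1-\varepsilon}$, then
\[
\adv(g)\;\le\;2^{\tau/2}\left(\frac CN+\frac{C\,(\tau+1)(Hk)^r(B+\log N)}{qN}\right)^{q/2}.
\]
\end{theorem}

In the corollaries, $L\ge2$ and $H$ are constants and $N\to\infty$.

\begin{corollary}[Exponentially strong separation]\label{cor:exp}
Fix $0<\alpha<1/(L-1)$ and $0<\beta<1-\alpha(L-1)$, and take $q=\lceil N^{\beta/(1-\beta)}\rceil=\Theta(n^\beta)$. There is $c'>0$ such that every model with $k\le n^\alpha$, $B=\mathrm{polylog}(n)$ and $\tau\le c'n^\beta\log n$ has advantage $2^{-\Omega(n^\beta\log n)}$.
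\end{corollary}

\begin{proof}
Since $N=\Theta(n^{1-\beta})$, Theorem~\ref{thm:main} applies with $r=1$. For $c'\le1$, the quantity in parentheses is at most $k\,\mathrm{polylog}(n)/N=N^{-\Omega(1)}$. Now take $c'$ small enough.
\end{proof}

\begin{corollary}[Optimal advantage and chain length]\label{cor:optimal}
Assume~\eqref{eq:regime} and $k^{L-1}\le N^{1-\varepsilon}$ for a constant $\varepsilon>0$. Put $\tau^*=q\log(N/kB)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For $\tau=0$, the best advantage is $(\Theta(kB/n))^{q/2}$.
\item For $2q\le\tau\le\tau^*$, the best advantage is $2^{-(\tau^*-\tau)/2\pm O(q\log\log N)}$. Accuracy $2/3$ requires $\tau\ge\tau^*-O(q\log\log N)$, and $\tau=\tau^*+2q$ suffices for accuracy $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition~\eqref{eq:regime} gives $q\le k\le N$. For $\tau\le\tau^*$, Theorem~\ref{thm:main} with $r=1$ and $\varepsilon/2$ therefore yields
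\[
\adv(g)\le 2^{\tau/2}\Big(O\big((\tau+1)kB/(qN)\big)\Big)^{q/2}
=2^{-(\tau^*-\tau)/2}\Big(O\big((\tau+1)/q\big)\Big)^{q/2}.
\]
As $\tau^*\le q\log N$, this proves all the impossibility claims. The matching models come from Proposition~\ref{prop:sparse}(a), and from Proposition~\ref{prop:sparse}(b) with $b=\lfloor(\tau+1)/q\rfloor-1$ or $b=b^*$. A chain can always be lengthened by repeating the answer.
\end{proof}

\begin{corollary}[Sparsity threshold under index reuse]\label{cor:reuse}
Let $q=1$, $\tau=0$ and $2\log N\le B\le N^{o(1)}$. Fix any schedule of fresh and reusing layers whose last fresh layer is $L-r+1$, and put $E=\max\{L-r,\lceil L/2\rceil\}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $k\le N^\alpha$ for a constant $\alpha<1/E$, every model with this schedule has advantage $N^{-\Omega(1)}$.
\item If $k\ge2L\lceil N^{1/E}\rceil$, some causal model with this schedule is always correct.
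\end{enumerate}
\end{corollary}

\begin{proof}
Put $r'=L-E$. Then $1\le r'\le\min(r,E)$, so the model is $r'$-stale. Theorem~\ref{thm:main} applied with $r'$ bounds its advantage by $O(\sqrt{k^EB/N})$, which proves (a). Part (b) is proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[A barrier to smaller advantage]
For $L=2$, improving the exponent $1-\alpha$ in Corollary~\ref{cor:exp}, for any explicit function $f$, would give a polynomial time--space trade-off.

Suppose $f$ has an oblivious branching program of length $\Lambda\in[k,nk]$ and width $2^S$. Cut it into $\lceil\Lambda/k\rceil$ segments and fix the most likely sequence of nodes at the segment ends. A bidirectional $(2,k,1,1)$-model can test whether the computation visits these nodes. In layer one, each token checks a segment, and in layer two, failed checks get the top score. The test accepts with probability at least $2^{-S\lceil\Lambda/k\rceil}$, and $f$ is constant on the accepted inputs. So the test, its negation, or a constant has at least this advantage on $f$.

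A bound of $2^{-n^{1+\eta}/k}$ with $0<\eta\le\alpha$ would thus force $\Lambda S=\Omega(n^{1+\eta})$. The best length bounds we know of for programs of arbitrary polynomial width are of order $n\log^2n$~\cite{bns}.
\end{remark}

\section{Technical Overview}

\subsection{High-Level Proof Intuition}

Take $r=H=1$. Ding's encoding of the restricted network lists every non-constant token in layer $L-1$. There can be about $k^{L-1}$ of them, which is the source of the depth dependence in his bound. We list only the tokens that the output can ever select.

\paragraph{Step 1: Only $O(k)$ keys ever win.}
For $k=1$, the events ``some score is at least $\theta$'' are nested. After a restriction, each is a decision tree of constant depth $d$, so its probability is a multiple of $2^{-d}$. Hence at most $2^d$ keys ever come first. For general $k$, a key in the top $k$ comes first in a sample of rate about $1/k$ with probability $\Omega(1/k)$. So only $O(2^dk)$ keys are ever selected.

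\paragraph{Step 2: Collapse without failure.}
Restricting these keys further makes the next layer's states depend on $O(1)$ variables, and we repeat. We cannot afford an inverse polynomial failure probability. So whenever a restriction fails to simplify something, we fix additional variables until it does. This destroys $j$ of the $q$ copies with probability at most $N^{-j}$.

\paragraph{Step 3: From counting to correlation.}
As a function of the addresses, the restricted output now lies in a class of size $2^{O(k(B+\log N))}$ that does not depend on the tables. The correlation of a fixed member with the target is a degree-$q$ polynomial in the table bits, of norm at most $N^{-q/2}$. Hypercontractivity bounds the maximum over the class.

\paragraph{Step 4: Sum over chains.}
A fixed chain of thought can be verified in one forward pass. The $2^\tau$ chains partition the inputs, so Cauchy--Schwarz loses only a factor $2^{\tau/2}$.

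\subsection{Relationship to Classical Techniques}

The reduction from top $k$ to top $1$ is the sampling argument of Clarkson and Shor~\cite{cs}. Step 2 rests on multi-switching~\cite{hastad,imp}. The use of hypercontractivity for XORs of table entries follows Ben-Aroya, Regev and de Wolf~\cite{brw}. Counting subfunctions to handle the reusing layers goes back to Nechiporuk~\cite{nechiporuk}; see~\cite{hr} for gates of large fan-in. The majority sketch in Proposition~\ref{prop:sparse} is a standard random access code~\cite{almo}.

The new structural ingredient is Step 1. The switching lemmas of Ding~\cite{ding} and Kumar~\cite{kumar} produce decision trees of depth about $k$, and such a tree may select different keys at each leaf. We bound the union of all the selections.

\section{Correlation-via-Restriction Framework}

Fix a model as in Theorem~\ref{thm:main}, and put $a=L-r$ and $n'=n+\tau$. Implied constants depend only on $L$, $c$ and $\varepsilon$. We may assume that $N$ is large, since the theorem is trivial when $N\le C$.

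\subsection{Fixed Chains and Frozen Restrictions}

For $\sigma\in\{0,1\}^\tau$, run the model with the input bits at positions $n+1,\dots,n'$ set to $\sigma$. If the outputs at positions $n,\dots,n'-1$ spell $\sigma$, let $G_\sigma(x,T)=(-1)^o$, where $o$ is the output at $n'$. Otherwise let $G_\sigma(x,T)=0$. A generated position is invisible to all earlier positions. By induction along the chain, $G_\sigma\ne0$ exactly when $\sigma$ is the chain that the model generates. Hence
\begin{equation}\label{eq:chains}
(-1)^g=\sum_\sigma G_\sigma,\qquad\sum_\sigma G_\sigma^2=1.
\end{equation}

A \emph{restriction} fixes some address bits and leaves the others \emph{alive}. For $I\subseteq[q]$, it is \emph{$I$-pruned} if it leaves exactly one bit alive in each block of each copy in $I$, and none elsewhere. Its completions then correspond bijectively to the address tuples $y=(y_i)_{i\in I}$. Each alive bit equals one coordinate of $y$ or its negation.

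\begin{definition}[Frozen restriction]
Let $d\ge1$ and $K=8\cdot2^dHk$. Fix the tables $T$ and the chain $\sigma$. A restriction is \emph{$d$-frozen} for $(T,\sigma)$ if the following hold on its completions.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=1pt]
\item Every state $h_t^{(\ell)}$ with $\ell\le a$ depends on at most $d$ alive bits.
\item For every $t$ and $\ell\in[L]$, a fixed set $\Gamma_t^{(\ell)}\subseteq\calC_t$ of size at most $K$ always contains $S_t^{(\ell)}$.
\end{enumerate}
\end{definition}

Both properties survive further restriction. We will use (F2) through the following fact, which is also behind Ding's pruning of constant keys:
\begin{equation}\label{eq:dom}
\text{deleting candidates that are not selected does not change any indexer's selection.}
\end{equation}

\subsection{A Maximal Correlation Bound}

\begin{lemma}\label{lem:hyper}
Let $\calF$ be a set of at most $2^D$ real functions of $y=(y_i)_{i\in I}$. Define
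\[
X(T)=\max_{F\in\calF,\ F\ne0}\ \frac{\big|\E_y\big[F(y)\prod_{i\in I}(-1)^{T_i[y_i]}\big]\big|}{\sqrt{\E_y[F(y)^2]}},
\]
with $X=0$ if there is no such $F$. Then for every real $\nu\ge2$,
\[
\E_T[X^2]\le4^{D/\nu}\Big(\frac{\nu-1}{N}\Big)^{|I|}.
\]
\end{lemma}

\begin{proof}
Let $X_F$ be the ratio above without the absolute value. It is a polynomial of degree $|I|$ in the independent uniform signs $(-1)^{T_i[u]}$. Distinct tuples $y$ give distinct monomials, so $\|X_F\|_2^2=N^{-|I|}$.

Bonami's inequality~\cite[Theorem~9.21]{odonnell} states that a polynomial $P$ of degree at most $j$ in uniform signs satisfies $\|P\|_\nu\le(\nu-1)^{j/2}\|P\|_2$. Therefore
\[
\E[X^2]\le\|X\|_\nu^2\le\Big(\sum_F\|X_F\|_\nu^\nu\Big)^{2/\nu}\le2^{2D/\nu}(\nu-1)^{|I|}N^{-|I|}.\qedhere
\]
\end{proof}

\subsection{Encoding the Final Layers}

\begin{lemma}\label{lem:encoding}
Let $d=O(1)$. There is $D=O\big((\tau+1)(Hk)^r(B+\log N)\big)$ such that, for each $\sigma$ and $I$, some set $\calF_{\sigma,I}$ of at most $2^D$ functions has the following property. For every $T$ and every $I$-pruned restriction that is $d$-frozen for $(T,\sigma)$, the restriction of $G_\sigma(\cdot,T)$, viewed as a function of $y$, belongs to $\calF_{\sigma,I}$.
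\end{lemma}

\begin{proof}
Let $\ell_0\le a+1$ be the last fresh layer. Layers $a+1,\dots,L$ all use the sets $S_t^{(\ell_0)}$, which are computed from the states of layer $\ell_0-1\le a$. Define
\[
P_L=\{n,\dots,n'\},\qquad P_{\ell-1}=P_\ell\cup\bigcup_{t\in P_\ell}\Gamma_t^{(\ell_0)}\quad(a<\ell\le L).
\]
Then $|P_a|\le(\tau+1)(K+1)^r$. For each $t\in P_a$, record $t$ and the functions $y\mapsto h_t^{(\ell)}$ for $0\le\ell\le a$. By (F1), each function is given by the names of at most $d$ coordinates of $y$ and a table of at most $2^dB$ bits. Positions and coordinates have $O(\log N)$-bit names. So the record can be padded to a fixed length $D$ of the stated order.

It remains to evaluate $G_\sigma$ from the record, $y$, $\sigma$ and the model, without using $T$. The record gives all states of layers at most $a$ on $P_a$. For $t\in P_\ell$ and $\ell>a$, compute $h_t^{(\ell)}$ recursively. First run the layer-$\ell_0$ indexers of $t$ on $\calC_t\cap P_a$. This set contains $\Gamma_t^{(\ell_0)}$, so by~\eqref{eq:dom} the result is $S_t^{(\ell_0)}$. Then compute the layer-$(\ell-1)$ states of $t$ and of the selected positions, all of which lie in $P_{\ell-1}$, and apply the update function. This yields the outputs on $P_L$, and hence $G_\sigma$.
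\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Top-\texorpdfstring{$k$}{k} Freezing and Multi-Layer Collapse}

\subsection{Bounding the Number of Keys That Are Ever Selected}

\begin{lemma}[Few winners]\label{lem:winners}
For all $n'$ and $k$ there is a list $\calU$ of at most $16(n')^2$ subsets of $[n']$ with the following property. Let $J\subseteq[n']$, and let $(v_j)_{j\in J}$ be functions from a Boolean cube to a totally ordered set, with pairwise disjoint ranges. Suppose that for every $U\in\calU$ and every value $\theta$ taken by some $v_j$, the function
\[
F_{U,\theta}=\bigvee_{j\in U\cap J}[v_j\ge\theta]
\]
has decision-tree depth at most $d$. Then at most $8\cdot2^dk$ indices $j$ have $v_j$ among the $k$ largest values at some point of the cube.
\end{lemma}

\begin{proof}
We may assume $k\le n'$. Take powers of two $R\in[2k,4k)$ and $Q\in[2n',4n')$, so that $R$ divides $Q$. Identify $[n']$ with a subset of the field $\mathbb F_Q$, and fix $W\subseteq\mathbb F_Q$ of size $Q/R$. Let $\calU$ list the sets $\{j:\xi j+\zeta\in W\}$ for $\xi,\zeta\in\mathbb F_Q$. For a uniformly random $U$ from this list, the events $j\in U$ are pairwise independent and have probability $1/R$.

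Say that $j\in U\cap J$ \emph{wins in $U$} if $v_j=\max_{i\in U\cap J}v_i$ at some point. Fix $U$ with $U\cap J\neq\emptyset$, and let $\theta_1>\dots>\theta_u$ be the values that this maximum takes. The probabilities $\Pr[F_{U,\theta_i}=1]$ over the cube are positive and strictly increasing in $i$. They are also multiples of $2^{-d}$, so $u\le2^d$. Each $\theta_i$ lies in the range of only one $v_j$. Thus at most $2^d$ indices win in $U$.

Now suppose $v_j$ is among the $k$ largest at some point. At most $k-1$ indices beat it there, and $j$ wins in $U$ if $U$ contains $j$ and none of them. This happens with probability at least
\[
\frac1R-\frac{k-1}{R^2}\ge\frac1{2R}\ge\frac1{8k}.
\]
The expected number of winners is at most $2^d$, so there are at most $8\cdot2^dk$ such $j$.
\end{proof}

\subsection{Multi-Layer Collapse}

The distribution $\calR_p$ keeps each variable alive independently with probability $p$, and otherwise gives it a uniform value. We use the following known form of H\aa stad's lemma~\cite{hastad}; see also~\cite[Section~3]{st}. Appendix~\ref{app:switch} includes the standard proof.

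\begin{lemma}[Multi-switching]\label{lem:switch}
Let $F_1,\dots,F_M$ be DNFs of width at most $w$, where $w\ge1$. Let $d\ge1$ and $0<p\le1/2$. For each restriction $\rho$ there is a decision tree $\calT(\rho)$ on its alive variables such that, at every leaf, every restricted $F_i$ has decision-tree depth at most $d$. Moreover, for every integer $u\ge1$,
\[
\Pr_{\rho\sim\calR_p}\big[\operatorname{depth}\calT(\rho)\ge u\big]\le M^{\lceil u/d\rceil}(32pw)^u.
\]
\end{lemma}

\begin{lemma}[Freezing]\label{lem:freeze}
There is a constant $d=d(L,c,\varepsilon)$ such that, for every $T$ and $\sigma$, there are a random restriction $\rho$ and a random set $I(\rho)\subseteq[q]$ satisfying:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\rho$ is always $I(\rho)$-pruned and $d$-frozen for $(T,\sigma)$;
\item a uniformly random completion of $\rho$ is a uniformly random $x$;
\item $\Pr[\,q-|I(\rho)|\ge j\,]\le N^{-j}$ for every integer $j\ge0$.
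\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
\delta=\frac{\varepsilon}{5L},\qquad d=\Big\lceil\frac{10(c+1)}{\delta}\Big\rceil,\qquad M=16\cdot4^dH(n')^4.
\]
Since $n'\le3N^{c+1}$ and $N$ is large, we have $M\le4^dN^{5(c+1)}$. Hence $M^{1/d}\le4N^{\delta/2}$.

A \emph{step of width $w$} takes at most $M$ DNFs of width at most $w$ in the currently alive variables. It applies a restriction from $\calR_p$ with $p=N^{-\delta}/w$. It then walks down the tree of Lemma~\ref{lem:switch}, answering each query with a fresh uniform bit. We call the variables fixed during this walk \emph{spent}. After the step, every DNF has depth at most $d$ with certainty. Conditioned on any history, for every $u>0$,
\begin{equation}\label{eq:spent}
\Pr[\text{the step spends at least $u$ variables}]\le M\big(128N^{-\delta/2}\big)^{\lceil u\rceil}\le M2^{-u}.
\end{equation}

\emph{Construction.} We process the layers $\ell=1,\dots,a+1$ in order. The invariant is that all states of layers below $\ell$ depend on at most $d$ alive variables. It holds for $\ell=1$.

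We first obtain (F2) for layer $\ell$. If the layer is reusing, take $\Gamma_t^{(\ell)}=\Gamma_t^{(\ell-1)}$. If it is fresh, consider a position $t$ and an indexer. For $j\in\calC_t$, let $v_j$ be the pair (score of $j$, $j$), ordered by score and then by the tie-breaking rule. By the invariant, $v_j$ depends on at most $2d$ variables, so it takes at most $4^d$ values. Each function $F_{U,\theta}$ of Lemma~\ref{lem:winners} is therefore a DNF of width at most $2d$. Over all positions and indexers there are at most
\[
n'H\cdot16(n')^2\cdot n'4^d=M
\]
of them. Apply one step of width $2d$ to this family. By Lemma~\ref{lem:winners}, each indexer of $t$ now selects only from a fixed set of at most $8\cdot2^dk$ positions. Let $\Gamma_t^{(\ell)}$ be the union of these $H$ sets.

If $\ell\le a$, we next restore the invariant. By~\eqref{eq:dom}, $h_t^{(\ell)}$ is determined by the states on $\{t\}\cup\Gamma_t^{(\ell)}$ in at most two earlier layers. These are layer $\ell-1$ and the layer from which the scores were computed. So $h_t^{(\ell)}$ depends on a set $V_t$ of at most $2d(K+1)$ variables. The parity of $V_t$ is a DNF of width $|V_t|$. Apply one step of width $2d(K+1)$ to these $n'$ parities. The decision-tree depth of a parity equals its number of alive variables, so at most $d$ variables of each $V_t$ remain alive.

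Layers after $a+1$ are reusing and inherit (F2). Finally, let $I(\rho)$ be the set of copies that have an alive variable in every block. Keep the first alive variable in each block of these copies, and fix all other variables uniformly. This proves (i). Every variable receives a fresh uniform bit when it is fixed, and the decision to fix it is made before that bit is drawn. This proves (ii).

\emph{Few copies are lost.} There are at most $a+1$ steps of width $2d$ and $a$ steps of width $2d(K+1)$, so fewer than $2L$ in total. Their survival probabilities are deterministic. Since $(Hk)^a\le N^{1-\varepsilon}$, the product of these probabilities is
\[
p^*\ge N^{-2L\delta}(2d)^{-(2a+1)}(K+1)^{-a}=\Omega\big(N^{-1+3\varepsilon/5}\big).
\]
Put $u=N^{\varepsilon/2}$, so that $sp^*\ge2u$ for large $N$.

Toss a survival coin for every variable in every step, ignoring the coin if the variable is already fixed. Call a variable \emph{lucky} if all its coins say that it survives. Variables are lucky independently with probability $p^*$. A lucky variable is alive after the last step unless it was spent. Call a copy \emph{thin} if one of its blocks has fewer than $u$ lucky variables. By the Chernoff bound, each copy is thin with probability at most $me^{-u/4}$, independently of the others.

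A copy outside $I(\rho)$ is thin or contains at least $u$ spent variables. Suppose there are at least $j\ge1$ such copies. Then either at least $j/2$ copies are thin, or some step spends at least $ju/(4L)$ variables. By a union bound and~\eqref{eq:spent}, this has probability at most
\[
\big(qm\,e^{-u/4}\big)^{\lceil j/2\rceil}+2LM\,2^{-ju/(4L)}.
\]
Here $q$ and $M$ are polynomial in $N$, while $u=N^{\varepsilon/2}$. For large $N$ the sum is therefore at most $N^{-j}$ for all $j\ge1$, which proves (iii).
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d$ from Lemma~\ref{lem:freeze} and $D$ from Lemma~\ref{lem:encoding}. Put $\nu=2+D/q$ and $\chi=(-1)^{\XA}$. Fix $\sigma$, and let $X_I(T)$ be the maximum in Lemma~\ref{lem:hyper} for the class $\calF_{\sigma,I}$.

Sample $T$ uniformly, then $\rho$ from Lemma~\ref{lem:freeze}, and then a uniform completion $x$. By (ii), the pair $(x,T)$ is uniform. Given $T$ and $\rho$, the function $\chi$ equals $\prod_{i\in I(\rho)}(-1)^{T_i[y_i]}$ up to a constant sign. By (i), the restriction of $G_\sigma$ lies in $\calF_{\sigma,I(\rho)}$. Hence
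\[
\big|\E[G_\sigma\chi\mid T,\rho]\big|\le\sqrt{\E[G_\sigma^2\mid T,\rho]}\cdot X_{I(\rho)}(T).
\]
Averaging and applying Cauchy--Schwarz gives
\[
\big|\E[G_\sigma\chi]\big|^2\le\E[G_\sigma^2]\cdot\E\big[X_{I(\rho)}(T)^2\big].
\]

The set $I(\rho)$ may be correlated with $T$. However, (iii) gives $\Pr[I(\rho)=I\mid T]\le N^{-(q-|I|)}$ for every $T$. So Lemma~\ref{lem:hyper} and the binomial theorem yield
\[
\E\big[X_{I(\rho)}(T)^2\big]
\le\sum_{I\subseteq[q]}N^{-(q-|I|)}\,4^{D/\nu}\Big(\frac{\nu-1}{N}\Big)^{|I|}
=4^{D/\nu}\Big(\frac\nu N\Big)^q
\le\Big(\frac{4\nu}{N}\Big)^q.
\]
Finally, sum over $\sigma$ using~\eqref{eq:chains} and Cauchy--Schwarz:
\[
\adv(g)=\sum_\sigma\E[G_\sigma\chi]
\le\Big(\frac{4\nu}{N}\Big)^{q/2}\sum_\sigma\sqrt{\E[G_\sigma^2]}
\le2^{\tau/2}\Big(\frac8N+\frac{4D}{qN}\Big)^{q/2}.
\]
Substituting the bound on $D$ completes the proof.
\end{proof}

\section{Discussion and Open Problems}

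Below the sparsity threshold, the accuracy on our task is governed by the $kB$ bits that one query can read and by the length of the chain of thought. Three questions remain.

\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Larger sparsity.} When all layers are fresh, our bounds need $k^{L-1}<n$, as Ding's do. Can an explicit function on binary tokens be proved hard beyond this range in the bidirectional model?
\item \textbf{Reuse in earlier layers.} For Andreev's function, only the last fresh layer affects the threshold. Is there a task in the supercritical regime on which the costs of several shared runs add up?
\item \textbf{The second-order term.} Our bounds on the optimal chain length differ by $O(q\log\log N)$. The gap arises because a model can read table entries while it writes an address. We do not know whether this helps.
\end{enumerate}

\appendix
\section{Proofs of Upper Bounds}\label{app:upper}

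The constructions extend those in~\cite[Appendix~A]{ding}.

\begin{proof}[Proof of Proposition~\ref{prop:full}]
For every $z\ge1$, one hidden layer of $O(z)$ ReLUs computes a function $\pi:\mathbb R\to[0,1]$ that equals $j\bmod2$ within distance $1/4$ of each integer $j\in[0,z]$. Put $\lambda=\ln(10n^2)$. If every non-maximal logit is at least $\lambda$ below the maximum, then these logits have total softmax weight at most $1/(10n)$.

The embedding of position $t$ contains its bit, a flag $f_t$ that is $1$ on address bits and $0$ otherwise, and a code $c_t\in\{\pm1\}^{\lceil\log q\rceil}$ for its copy. A table token also carries its index $u\in\{0,1\}^m$. An address token in block $b$ carries its bit times the $b$th unit vector of $\mathbb R^m$. This vector is its value in layer one, and table tokens have value zero.

\emph{Layer 1.} Use the logit $\lambda(\langle c_t,c_j\rangle+f_j)$. For a table token $t$, it is maximal exactly at the $ms$ address tokens of the same copy. So $ms$ times the attention output is a vector $\xi$ within $1/10$ of the block sums in every coordinate. The MLP computes
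\[
\mu_t=\sum_{b=1}^m\pi(\xi_b+u_b+1)
\]
with $O(ms)=O(N)$ units. At a table token of copy $i$, this is the number of coordinates where $u$ and $y_i$ agree. At every token it lies in $[0,m]$.

\emph{Layer 2.} The last token uses the logit $\lambda(\mu_j-f_j)$, which is maximal exactly at the $q$ addressed entries. The values are the input bits. So $q$ times the attention output is within $1/10$ of $\sum_iT_i[y_i]$, and an MLP of width $O(q)$ returns its parity. Rounding to $O(\log n)$ bits adds errors that fit within the slack between $1/10$ and $1/4$.
\end{proof}

In the sparse constructions, positional scores let a token read any fixed set of at most $k$ candidates and ignore any others that are selected. Each node of an aggregation tree sits at the last position of its subtree unless stated otherwise, so all reads are causal.

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
The first $L-1$ layers prepare two kinds of tokens.

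\emph{Summaries.} Cut each $x_i$ into at most $N/k^{L-1}\le k/(4q)$ intervals of length at most $k^{L-1}$. A $k$-ary tree computes each interval's $m$-bit contribution to $y_i$. There are at most $k/4$ summaries in total, and they determine all the addresses.

\emph{Sketches.} Let $\gamma\ge1$ be a power of two with $B\gamma\le k^{L-1}$. Cut each table into groups of $\gamma$ entries. A sketch token stores the majority bits of $B$ consecutive groups, with ties broken in a fixed way. To compute it, cut its $B\gamma$ entries into at most $k$ pieces of length $\max(1,B\gamma/k)$. This length is at most $k^{L-2}$, and it divides $\gamma$ because $B\le k$. The first $L-2$ layers count the ones in each piece, and layer $L-1$ reads the counts.

We predict $T_i[y_i]$ by the majority bit of its group. Let $Z$ be a sum of $\gamma$ uniform signs. By symmetry and H\"older's inequality, the prediction has advantage
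\[
\frac{\E|Z|}{\gamma}\ge\frac{(\E Z^2)^{3/2}}{\gamma\,(\E Z^4)^{1/2}}\ge\frac1{\sqrt{3\gamma}}.
\]
The copies are independent, so the XOR of the predictions has advantage at least $(3\gamma)^{-q/2}$. It is always correct if $\gamma=1$.

(a) Choose $\gamma\in[2qN/(kB),\,4qN/(kB))$. Then $B\gamma<4qN/k\le k^{L-1}$, and there are $qN/(B\gamma)\le k/2$ sketch tokens. In layer $L$, the last token reads all sketches and summaries and outputs the XOR of the predictions.

(b) Choose $\gamma=2^{b^*-b}$, so that $B\gamma\le N/k\le k^{L-1}$. The first $b$ bits of $y_i$ identify a page of $N2^{-b}$ entries of $T_i$, and exactly $k/2$ sketch tokens cover this page. Process the copies in order, with $b+1$ outputs for each.

Each of the first $b$ outputs reads the summaries in layer $L$ and writes one of the first $b$ bits of $y_i$. The position producing the next output reads these bits and the previous running XOR in layer one. This is possible because $b+1\le B\le k$. In layer $L$ it selects the summaries and the sketches of the indicated page, and it outputs the updated running XOR. The last of the $q(b+1)$ outputs is the answer.
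\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reuse}(b)]
Put $\kappa=\lceil N^{1/E}\rceil$. Suppose that, up to some layer, each token reads at most $2\kappa$ fixed positions per layer. Then one positional index set of size $2L\kappa\le k$ serves all these layers, whichever of them are fresh. Table tokens keep their input bits until they are read.

If $E=L-r$, a $\kappa$-ary tree rooted at the last token delivers the address there in $E$ layers. Layer $E+1$ is fresh and selects the addressed entry. Later layers keep the result.

If $E=\lceil L/2\rceil$, use $E-1$ layers to reduce the address bits to at most $\kappa$ summaries. Cut the table into at most $\kappa^{E-1}$ runs of at most $\kappa$ entries. In layer $E$, the last token of each run reads the run and the summaries. It stores the addressed bit if that bit lies in its run, and zero otherwise. A tree of depth $E-1$ then XORs the stored bits. All reads are fixed, and the depth is $2E-1\le L$.
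\end{proof}

\section{Proof of the Multi-Switching Lemma}\label{app:switch}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
The \emph{canonical tree} of a DNF repeatedly takes the first term that is not falsified. It stops if there is none or if that term is satisfied. Otherwise it queries all alive variables of the term.

Build $\calT(\rho)$ in rounds. If every $F_i$ has canonical depth at most $d$ at the current node, stop. Otherwise take the first $F_i$ with a longer canonical path, and the first such path. Cut the path at the end of the first term that brings its length to at least $d$. Query the variables of the cut path in order, branching on all their values.

Suppose some branch has at least $u$ queries. Take the first such branch and its first $u$ queries, which span at most $\lceil u/d\rceil$ rounds. Each of these variables has a \emph{branch value}, a \emph{path value} on the canonical path of its round, and a \emph{satisfying value} for the term in which it was queried. Let $\rho'$ extend $\rho$ by the satisfying values.

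As advice, record the index $i$ of each round. For each variable, also record its position in its term, whether it is the last recorded variable of that term, and its path and branch values. There are at most $M^{\lceil u/d\rceil}(8w)^u$ advice strings.

We claim that $\rho'$ and the advice determine $\rho$. The decoder maintains the extension of $\rho$ that uses branch values for finished rounds, path values for finished terms of the current round, and satisfying values for the remaining recorded variables. Initially this is $\rho'$.

The next queried term is the first term of the current $F_i$ that this assignment does not falsify. Indeed, earlier terms are falsified even without the satisfying values. In the term itself, every variable that was alive when it was queried now has its satisfying value, except that some may remain alive in the very last term. The advice then identifies the variables of this term, and the decoder gives them their path values. If the round now contains at least $d$ variables, it has ended, and the decoder gives them their branch values. In this way it finds all $u$ variables, and hence $\rho$.

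Finally, $\Pr[\rho]=(2p/(1-p))^u\Pr[\rho']\le(4p)^u\Pr[\rho']$. Summing over $\rho'$ and the advice strings proves the bound.
\end{proof}

\end{document}
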